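# Distributed Free Flight Control for Multicopters with a Common Heading Reference: Arrival Deadlines Independent of Fleet Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the free flight control problem, multicopters in open airspace must avoid conflicts, reach their own destination lines at low speed, and then leave. Fu, Quan, Li and Cai gave a distributed controller for almost all initial states, with no bound on the arrival time. This paper adds two pieces of shared knowledge, a heading reference and an upper bound on the fleet size, and designs a static, saturated, locally Lipschitz controller that uses no IDs, messages or clock. From every conflict-free initial state within the speed limits, no conflict occurs, and each multicopter arrives within a time linear in its own initial distance. The gains depend on the fleet-size bound, but the arrival deadline does not. The result holds in every dimension from two upward. It also holds under small persistent disturbances if no multicopter starts fast and close to its line. In the undisturbed plane, for small position tolerance and distances above a braking length, the deadline is worst-case optimal up to an absolute constant, even among centralized planners.

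**Index Terms:** free flight, distributed control, collision avoidance, deadlock, arrival time.

## I. Introduction

In structured low-altitude airspace, a route is a chain of regions, and the current target of a multicopter is a line or plane beyond which the next region begins. Fu, Quan, Li and Cai [1] formulated the resulting *free flight control problem* and proposed an artificial potential field controller for it. Their Theorem 1 states that, with suitable gains, $M$ planar multicopters avoid conflicts and approach their destination lines from almost all initial states. Related controllers take a swarm through a virtual tube to a common finishing line [2], [3].

*The first problem left open by this theorem is the exceptional set of initial states.* Potential field methods [4] generally have undesired equilibria, for topological reasons [5]. Priorities are a common remedy in trajectory planning [6] and on graphs [7]. Among recent feedback designs, Rostomyan, Savla and Ioannou [8] exclude deadlock states with a centralized controller for robots in fixed corridors. Sinhmar, Srivastava and Leonard [9] obtain decentralized safety and finite-time conflict clearance along prescribed paths, with parameters independent of the population. Their theorem concerns generic conflict episodes, excludes head-on encounters, and needs a symmetry-breaking cue.

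*The second problem is the arrival time.* Convergence alone does not say how long traffic can delay a vehicle. For point destinations, the delay is known to grow with the fleet in several models. Demaine et al. [10] give centralized schedules within a constant factor of the longest travel distance for well-separated disks, but show that a factor $\Omega(M^{1/4})$ can be necessary for densely packed ones. Sharma et al. [11] obtain transfer times of order $\sqrt M$ for random tasks in a related model. To our knowledge, no earlier distributed feedback for the problem of [1] has an arrival bound that is independent of $M$ and valid for every conflict-free start.

This paper addresses both problems for the model and arrival rule of [1]. The multicopters are assumed to share a heading reference and a bound $\bar M\ge M$, which is used to set the gains. The contributions are as follows.

- *Every initial state.* Safety and arrival hold from every conflict-free state within the speed limits, however dense or symmetric, in any dimension $N\ge2$ (Theorem 1).
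- *Deadlines independent of the fleet.* Let $w$ be the smaller of the lowest speed limit and one fifth of the arrival speed tolerance. A multicopter that stores its initial distance $q$ arrives by time $C_N(q+\rho)/w$, where $\rho$ is a braking length. In the undisturbed plane one can take $C_2=533$. If all distances are at most a known $Q$, a law that stores nothing clears the undisturbed plane by time $(27Q+33\rho)/w$ (Corollary 1).
- *Disturbances.* Theorem 1 allows arbitrary velocity disturbances of size up to $w/2$, provided no multicopter starts fast and close to its line.
- *Optimal order.* In the undisturbed plane, with small position tolerance and $q\ge\rho$, no planner improves the individual worst-case deadline by more than an absolute factor (Theorem 2).
- *Need for the heading reference.* A locally Lipschitz, static, anonymous planar law that heads for its line when alone fails from some initial state if it is symmetric under a half-turn (Proposition 1). Thus "almost all" cannot be removed for the controller of [1].

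Several ingredients are borrowed. The filtered position and the attractive-plus-barrier structure follow [1], and the barrier is Khatib's [4]. Pushing by priority appears in [6], [7], and the cancellation of internal forces is standard in flocking [12]. The deadlines imitate the geometrically growing excursions used to search for an unknown line [13], and the weights are a smooth form of least-laxity-first scheduling [14]. The new step is to encode a whole search schedule in one time-invariant potential, so that the schedule is met although no vehicle reads a clock.

## II. Problem Formulation

### A. Multicopter Control Model

*1) Position Model.* The airspace is $\mathbb R^N$, $N\ge2$, without obstacles. Multicopter $i\in\{1,\dots,M\}$ obeys

$$\dot p_i=v_i,\qquad \dot v_i=-l_i(v_i-u_i-\zeta_i),\qquad \|u_i\|\le v_{\mathrm m,i}.\tag{1}$$

Here $l_i>0$, $u_i$ is the velocity command, and $\zeta_i$ is a measurable disturbance with $\|\zeta_i\|\le\bar\zeta$. The model of [1] is the case $N=2$, $\bar\zeta=0$.

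The destination $\mathcal L_i$ is a hyperplane through a point $p_{\mathrm l,i}$, and we call it a line in every dimension. Put $q_i=\operatorname{dist}(p_i,\mathcal L_i)$. When $q_i>0$, let $n_i$ be the unit normal pointing from $p_i$ toward $\mathcal L_i$. We write $[x]_+=\max\{x,0\}$, and $\operatorname{sat}(x,r)$ for the projection of $x$ onto the closed ball of radius $r$ about the origin.

*2) Filtered Position Model.* The filtered position $\xi_i=p_i+v_i/l_i$ satisfies

$$\dot\xi_i=u_i+\zeta_i.\tag{2}$$

*3) Safety Radius Model.* Let $r_{\mathrm s},r_{\mathrm a},r_{\mathrm d}$ be the safety, avoidance and detection radii. Two multicopters are in *conflict* if $\|\xi_i-\xi_j\|\le2r_{\mathrm s}$. They are *neighbors* if $\|\xi_i-\xi_j\|\le r_{\mathrm s}+r_{\mathrm a}$. As in [1], a multicopter knows its own state, its own line and its neighbors' filtered positions.

### B. Problem Formulation

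**Assumption 1.** $r_{\mathrm a}>r_{\mathrm s}>0$ and $r_{\mathrm d}>r_{\mathrm s}+r_{\mathrm a}+2\max_i(v_{\mathrm m,i}+\bar\zeta)/l_i$.

**Assumption 2.** Initially $\|\xi_i-\xi_j\|>2r_{\mathrm s}$ for $i\ne j$, and $\|v_i\|\le v_{\mathrm m,i}$.

By (1), $\|v_i\|\le v_{\mathrm m,i}+\bar\zeta$ at all times, so neighbors are within detection range.

**Assumption 3.** Given tolerances $\epsilon_{\mathrm a},\epsilon_{\mathrm d}>0$, a multicopter arrives, and leaves the airspace, when

$$\|v_i\|<\epsilon_{\mathrm a}\quad\text{and}\quad q_i\le\epsilon_{\mathrm d}.\tag{3}$$

Fix a reference speed $w$ with $0<w\le\min_i v_{\mathrm m,i}$ and $4w<\epsilon_{\mathrm a}$. For example,

$$w=\min\{\min_i v_{\mathrm m,i},\ \epsilon_{\mathrm a}/5\}.\tag{4}$$

Because (3) contains a strict inequality, it may have no first instant. We allow any convention for the exit time $T_i$, provided the multicopter leaves at the latest when

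$$q_i=0\quad\text{and}\quad\|v_i\|\le4w.\tag{5}$$

This is a closed condition that implies (3). Multicopter $i$ is *active* at times $t<T_i$. Sums and conflicts refer to active multicopters only.

**Assumption 4.** The multicopters share the orientation of their coordinate axes and the design constants of Section III. These include a bound $\bar M\ge M$.

**Assumption 5.** Either $\bar\zeta=0$, or else $\bar\zeta\le w/2$ and $\|v_i(0)\|\le3w+l_iq_i(0)/2$ for every $i$.

**Objective.** Design a static feedback that prevents all conflicts and bounds each $T_i$ independently of $M$, of $\bar M$ and of the initial gaps between multicopters.

**Remark 1.** For $\bar\zeta=0$, Assumptions 1–3 are the setting of [1], where an arrived multicopter is also removed from the avoidance terms. Assumption 5 is then vacuous. Its speed condition holds for a multicopter that starts at rest, or at least $2v_{\mathrm m,i}/l_i$ from its line.

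## III. Free Flight Control with Arrival Deadlines

Multicopters with similar headings can all make progress by one common translation, which changes no mutual distance. We divide the headings into $N+1$ sectors and assign deadlines by sector and range. Exponential weights then let the most urgent group push the others.

### A. Preliminaries

Put $w_\pm=w\pm\bar\zeta$ and

$$\rho=5\max_i\frac{v_{\mathrm m,i}}{l_i},\qquad t_{\mathrm b}=\max_i\frac2{l_i}\ln\frac{v_{\mathrm m,i}}w .$$

Since $2\ln x\le x$, we have $wt_{\mathrm b}\le\rho/5$. Each multicopter is given a constant *range* $D_i\ge q_i(0)+\rho$.

Define a braking margin and two speed caps by

$$y_i=\tfrac12l_iq_i+4w-\|v_i\|,\qquad \nu_i=\min\{v_{\mathrm m,i},[y_i]_+\},\qquad \mu_i=\min\{w,[y_i]_+\}.$$

By (5), an active multicopter with $y_i>0$ has $q_i>0$. For such a multicopter, let $K_i$ be the closed ball whose diameter is the segment from $-\mu_in_i$ to $\nu_in_i$. Then

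$$\{\|u\|\le\mu_i\}\subset K_i\subset\{\|u\|\le\nu_i\},\qquad n_i^{\mathsf T}u\ge-w\ \text{ for }u\in K_i.\tag{6}$$

Its remaining distance is measured by

$$d_i=n_i^{\mathsf T}(p_{\mathrm l,i}-\xi_i)+4w/l_i .$$

When $y_i\le0$, set $K_i=\{0\}$.

**Lemma 1.** Under Assumptions 2, 3 and 5, suppose $u_i\in K_i$ at all times. While multicopter $i$ is active:

(i) $\min\{y_i,w\}$ is nondecreasing, and $y_i\ge w$ for $t\ge t_{\mathrm b}$. If $\bar\zeta>0$, then $y_i\ge w$ for all $t\ge0$.

(ii) On the time interval where $y_i>0$, the vector $n_i$ is constant and $0<d_i(t)\le D_i+w_+t$.

*Proof.* Drop the index. Almost everywhere, $\dot q\ge-\|v\|$ and $\frac{d}{dt}\|v\|\le l([y]_++\bar\zeta-\|v\|)$. Also $\|v\|\ge4w-y$. Hence, almost everywhere on $\{y\le w\}$,

$$\dot y\ge\tfrac l2\|v\|-l(w+\bar\zeta)\ge\tfrac l2(2w-2\bar\zeta-y)\ge0 .$$

This gives the monotonicity. If $\bar\zeta>0$, Assumption 5 says $y(0)\ge w$. If $\bar\zeta=0$, then as long as $y<w$,

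$$w<2w-y(t)\le(2w-y(0))e^{-lt/2}\le v_{\mathrm m}e^{-lt/2},$$

which forces $t<t_{\mathrm b}$. This proves (i).

While $y>0$ we have $q>0$, so $n$ is constant, and

$$d=q+(4w-n^{\mathsf T}v)/l\ge q/2+y/l>0 .$$

If there are earlier times with $y\le0$, then $\bar\zeta=0$ and $u=0$ at those times, so $\xi$ has not moved. Thus $d$ starts at a value at most $q(0)+(v_{\mathrm m}+4w)/l\le D$. By (2) and (6), $\dot d=-n^{\mathsf T}\dot\xi\le w_+$. $\square$

Let $e_0,\dots,e_N$ be the unit vectors from the center of a fixed regular simplex to its vertices. Extend the indices periodically by $e_{g+N+1}=e_g$. The inradius of the simplex is $1/N$. So for each unit vector $n$ we can fix $k(n)\in\{0,\dots,N\}$ with $n^{\mathsf T}e_{k(n)}\ge1/N$.

Choose $\theta\in(0,\frac1{4N})$, a length $\sigma>0$, and lengths $0<R_0\le R_1\le\cdots$ such that, for every $i$, $R_g\ge D_i$ for large $g$. The *rank* $g_i$ is the least integer $g\ge0$ with $g\equiv k(n_i)\pmod{N+1}$ and $R_g\ge D_i$. Thus

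$$n_i^{\mathsf T}e_{g_i}\ge1/N,\qquad D_i\le R_{g_i}.\tag{7}$$

A multicopter computes its own rank and never needs that of another. By Lemma 1, the rank is constant once $y_i>0$.

Define a closing speed and the deadlines by

$$b=\Big(\frac1N-4\theta\Big)w_-,\qquad \tau_0=t_{\mathrm b}+\frac\sigma w,\qquad \tau_{g+1}=\tau_g+\frac{R_g+w_+\tau_g+\sigma}{b}.\tag{8}$$

The fleet-size bound enters only through the gains

$$\lambda=\frac1\sigma\ln\frac{4\bar M}\theta,\qquad \delta=\min\Big\{r_{\mathrm a}-r_{\mathrm s},\frac{4\theta}{\lambda\bar M^3}\Big\},\qquad k_1=\max\Big\{\max_iv_{\mathrm m,i},\frac w{2\theta}\Big\}.\tag{9}$$

### B. Lyapunov-Like Function Design and Analysis

When $y_i>0$, the attractive potential of multicopter $i$ is

$$A_i=\exp\big(\lambda[d_i-b(\tau_{g_i+1}-\tau_0)]\big).\tag{10}$$

The barrier, the total barrier energy and the repulsive forces are

$$U(x)=\Big[\frac\delta{x-2r_{\mathrm s}}-1\Big]_+^2\quad(x>2r_{\mathrm s}),\qquad W=\sum_{i<j}U(\|\xi_i-\xi_j\|),$$

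$$F_i=-\nabla_{\xi_i}W=\sum_{j\ne i}\phi_{ij}\frac{\xi_i-\xi_j}{\|\xi_i-\xi_j\|},\qquad \phi_{ij}=-U'(\|\xi_i-\xi_j\|)\ge0 .$$

The derivative $U'$ is locally Lipschitz. Since $\delta\le r_{\mathrm a}-r_{\mathrm s}$, only neighbors contribute to $F_i$. The next lemma shows that a compressed group always has large unbalanced forces.

**Lemma 2.** In every conflict-free configuration of at most $\bar M$ multicopters,

$$\sum_iF_i=0,\qquad \sum_i\|F_i\|\ge\frac\lambda\theta\big(W+W^{3/2}\big).$$

*Proof.* The identity follows from $\phi_{ij}=\phi_{ji}$. For the inequality, assume $W>0$. Let $i,j$ be a closest pair, and let $U_*\ge W/\bar M^2$ be its barrier value. Put $e=(\xi_i-\xi_j)/\|\xi_i-\xi_j\|$. Set $s_k=1$ if $e^{\mathsf T}\xi_k\ge e^{\mathsf T}\xi_i$, and $s_k=-1$ otherwise. Then

$$\sum_k\|F_k\|\ge\sum_ks_ke^{\mathsf T}F_k=\sum_{k<k'}\phi_{kk'}(s_k-s_{k'})\frac{e^{\mathsf T}(\xi_k-\xi_{k'})}{\|\xi_k-\xi_{k'}\|}\ge2\phi_{ij},$$

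because every term of the last sum is nonnegative. Differentiating $U$ gives

$$\phi_{ij}=\frac2\delta\sqrt{U_*}\,\big(1+\sqrt{U_*}\big)^2\ge\frac2\delta\big(U_*+U_*^{3/2}\big)\ge\frac2{\delta\bar M^3}\big(W+W^{3/2}\big).$$

Now use (9). $\square$

### C. Controller Design

Set $u_i=0$ if $y_i\le0$. Otherwise, with $c_i=\frac12(\nu_i-\mu_i)n_i$, set

$$u_i=c_i+\operatorname{sat}\Big(k_1\Big(n_i+\frac{F_i}{\lambda A_i}\Big)-c_i,\ \frac{\nu_i+\mu_i}2\Big).\tag{11}$$

Write $f_i=\lambda A_in_i+F_i$. Then $u_i$ is the Euclidean projection of $k_1f_i/(\lambda A_i)$ onto $K_i$. In particular, $\|u_i\|\le v_{\mathrm m,i}$.

**Lemma 3.** The controller is locally Lipschitz on the open set of conflict-free states at which no multicopter satisfies (5). If $y_i>0$, then $f_i^{\mathsf T}u_i\ge0$. If $y_i\ge w$, then

$$f_i^{\mathsf T}\dot\xi_i\ge w_-\big(\|f_i\|-\theta\lambda A_i\big).\tag{12}$$

*Proof.* Where $q_i>0$, the normal and the rank are locally constant. Formula (11) is then a composition of locally Lipschitz maps, and it returns $0$ when $y_i\le0$. Where $q_i=0$ and (5) fails, $y_i<0$, so $u_i$ vanishes nearby.

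Let $\gamma=k_1/(\lambda A_i)$. For $z\in K_i$, the projection satisfies $(\gamma f_i-u_i)^{\mathsf T}(z-u_i)\le0$. Therefore

$$\gamma f_i^{\mathsf T}(z-u_i)\le u_i^{\mathsf T}(z-u_i)\le\|z\|^2/4 .$$

The choice $z=0$ gives $f_i^{\mathsf T}u_i\ge0$. If $y_i\ge w$, then by (6) we may take $z$ of length $w$ in the direction of $f_i$. This gives

$$f_i^{\mathsf T}u_i\ge w\|f_i\|-\frac{w^2}{4k_1}\lambda A_i .$$

Finally, $w^2/(4k_1)\le\theta w/2\le\theta w_-$ and $f_i^{\mathsf T}\zeta_i\ge-\bar\zeta\|f_i\|$. $\square$

**Remark 2.** A multicopter without neighbors has $u_i=\nu_in_i$, whatever its rank. It is commanded straight toward its line, at full speed whenever $q_i\ge4v_{\mathrm m,i}/l_i$. Rank only determines how readily it gives way.

### D. Stability Analysis

For $t\ge t_{\mathrm b}$, every active multicopter has $y_i\ge w$ and a constant rank $g_i$. Define

$$A=\sum_iA_i,\qquad V=A+W,\qquad \Phi=\sum_i\|f_i\| .$$

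An exit can only decrease $V$. Between exits, (12) gives, almost everywhere,

$$\dot V=-\sum_if_i^{\mathsf T}\dot\xi_i\le-w_-(\Phi-\theta\lambda A).\tag{13}$$

Lemma 2 and the triangle inequality give

$$\Phi\ge\frac\lambda\theta\big(W+W^{3/2}\big)-\lambda A.\tag{14}$$

The main result can now be stated.

**Theorem 1.** Under Assumptions 1–5, apply the controller (11), with parameters (8) and (9), to the model (1). For every initial state and disturbance allowed by the assumptions, and all ranges $D_i\ge q_i(0)+\rho$:

(i) The solution exists until all multicopters have left, and $\|\xi_i(t)-\xi_j(t)\|>2r_{\mathrm s}$ for all active $i\ne j$.

(ii) Every multicopter arrives, and $T_i\le\tau_{g_i+1}$.

The deadlines do not depend on $M$, $\bar M$, the radii or the initial gaps.

*Proof.* *Step 1: safety and existence.* Between exits, $\dot W=-\sum_iF_i^{\mathsf T}\dot\xi_i$. If $y_i\le0$, then $\dot\xi_i=0$ by Lemma 1(i). If $y_i>0$, then either $\bar\zeta=0$ or $y_i\ge w$. In both cases Lemma 3 gives $f_i^{\mathsf T}\dot\xi_i\ge-\theta w\lambda A_i$. Hence, using Lemma 1(ii),

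$$-F_i^{\mathsf T}\dot\xi_i\le\lambda A_i(\theta w+v_{\mathrm m,i}+\bar\zeta)\le2\lambda v_{\mathrm m,i}\,e^{\lambda(D_i+w_+t)} .$$

So $W$ is bounded on bounded time intervals, and there the gaps $\|\xi_i-\xi_j\|-2r_{\mathrm s}$ stay bounded away from zero.

Velocities and accelerations are bounded, so the state has a conflict-free limit at any finite endpoint of its interval of existence. By Lemma 3, the solution continues after the multicopters satisfying (5), if any, are removed. There are at most $M$ exits. This proves (i).

*Step 2: later ranks have small weight.* A multicopter that leaves by time $t_{\mathrm b}$ meets every deadline, so consider $t\ge t_{\mathrm b}$. Put

$$B(t)=e^{-\lambda b(t-\tau_0)} .$$

If $i$ is active at a time $t\le\tau_{g_i}$, then Lemma 1(ii), (7) and (8) give

$$d_i(t)\le R_{g_i}+w_+\tau_{g_i}=b(\tau_{g_i+1}-\tau_{g_i})-\sigma .$$

Consequently,

$$A_i(t)\le e^{-\lambda\sigma}B(\tau_{g_i})=\frac\theta{4\bar M}B(\tau_{g_i})\qquad(t_{\mathrm b}\le t\le\tau_{g_i}).\tag{15}$$

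*Step 3: the initial compression is released by time $\tau_0$.* On $[t_{\mathrm b},\tau_0]$, (15) gives $A\le\theta/4<1/4$. Whenever $V\ge1/2$ on this interval, we have $W\ge V/2\ge A$. Since $1/\theta\ge1+\theta$ and $w_-\ge w/2$, inequalities (13) and (14) then yield

$$\dot V\le-\frac{w\lambda}{2\theta}\Big(\frac V2\Big)^{3/2},\qquad\text{that is,}\qquad \frac d{dt}V^{-1/2}\ge\frac{w\lambda}{8\sqrt2\,\theta}.$$

However large $V(t_{\mathrm b})$ is, $V$ therefore falls to $1/2$ or below within time $16\theta/(w\lambda)$. This is less than $\sigma/w$, because $\theta<1/8$ and $\lambda\sigma>\ln32>2$. The same inequality prevents $V$ from rising above $1/2$ again on the interval. Thus $V(\tau_0)\le B(\tau_0)/2$.

*Step 4: induction on the rank.* We show that, for every $g\ge0$, all multicopters of rank below $g$ have left by time $\tau_g$, and $V(\tau_g)\le B(\tau_g)/2$. Step 3 is the case $g=0$.

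Assume the claim for $g$, and let $t\in[\tau_g,\tau_{g+1}]$. Let $A'$ be the part of $A$ due to ranks above $g$. By (15) and the monotonicity of $B$, we have $A'\le\theta B(t)/4$. All other active multicopters have rank $g$. Since the repulsive forces sum to zero, (7) gives

$$\Phi\ge e_g^{\mathsf T}\sum_if_i=\lambda\sum_iA_i\,n_i^{\mathsf T}e_g\ge\lambda\Big(\frac{A-A'}N-A'\Big)\ge\lambda\Big(\frac AN-\frac\theta2B\Big).\tag{16}$$

Add $1-\theta$ times (16) to $\theta$ times (14), and discard the term $W^{3/2}$. This gives

$$\Phi-\theta\lambda A\ge\lambda\Big[\Big(\frac{1-\theta}N-2\theta\Big)A+W-\frac\theta2B\Big]\ge\lambda\Big[\Big(\frac1N-3\theta\Big)V-\frac\theta2B\Big].$$

By (13) and the definition of $b$, the ratio $Z=V/B$ satisfies

$$\dot Z=\frac{\dot V}B+\lambda bZ\le-\theta\lambda w_-\Big(Z-\frac12\Big).$$

Its jumps are downward, so $Z\le1/2$ throughout $[\tau_g,\tau_{g+1}]$.

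If a multicopter $i$ of rank $g$ were active at $\tau_{g+1}$, then (10) and Lemma 1(ii) would give

$$Z(\tau_{g+1})\ge A_i/B(\tau_{g+1})=e^{\lambda d_i}>1 .$$

This contradiction completes the induction and proves (ii). $\square$

**Corollary 1.** Under Assumptions 1–5, the parameters can be chosen to give each of the following bounds.

(a) With $D_i=q_i(0)+\rho$,

$$T_i\le2(10N+1)^{N+2}\,\frac{q_i(0)+\rho}w .$$

(b) With the same ranges, if $N=2$ and $\bar\zeta=0$, then $T_i\le533\,(q_i(0)+\rho)/w$.

(c) If $N=2$, $\bar\zeta=0$ and all $q_i(0)\le Q$, then the common range $D_i=Q+\rho$ gives $T_i\le(27Q+33\rho)/w$.

*Proof.* For (a) and (b), take $R_g=\rho\beta^g$ with $\beta>1$. Either $g_i\le N$ or $R_{g_i-N-1}<D_i$. Since $D_i\ge\rho$, both cases give $R_{g_i+1}\le\beta^{N+2}D_i$. It remains to bound $w\tau_g/R_g$. Recall that $w\tau_0\le\rho/5+\sigma$.

For (a), choose $\theta=1/(8N)$, $\sigma=\rho$ and $\beta=10N+1$. Then $b\ge w/(4N)$, and

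$$w\tau_{g+1}\le(1+6N)w\tau_g+8NR_g .$$

Induction gives $w\tau_g\le2R_g$.

For (b), choose $\theta=1/808$, $\sigma=\rho/200$ and $\beta=4$. Then $w/b=2.02$, and

$$w\tau_{g+1}\le3.02\,w\tau_g+2.0301R_g .$$

Induction gives $w\tau_g\le2.08R_g$, and $2.08\cdot4^4<533$.

For (c), put $D=Q+\rho$, and choose $R_g=D$, $\theta=1/808$ and $\sigma=D/200$. All ranks are at most $2$. Solving (8),

$$w\tau_3=3.02^3(wt_{\mathrm b}+1.01D)-1.005D\le27D+28wt_{\mathrm b}\le27Q+33\rho .\qquad\square$$

**Remark 3.** The heading reference is used only through the first inequality of (7). If that inequality holds with some $c\in(0,1/N]$ in place of $1/N$, Theorem 1 holds with $\theta<c/4$ and $b=(c-4\theta)w_-$. In the plane, constant compass errors of at most $\alpha<30^\circ$ are therefore allowed, with $c=\cos(60^\circ+\alpha)$.

## IV. Worst-Case Scenarios

Throughout this section, $N=2$ and $\bar\zeta=0$.

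### A. Densely Packed Traffic

The speed $w$ in Corollary 1 is limited by the slowest vehicle and by the arrival tolerance. For small $\epsilon_{\mathrm d}$, both limits are unavoidable, because a large dense fleet moves almost rigidly in most places. Area arguments for dense disks also underlie the lower bound in [10], and the jamming of disk packings is studied in [15]. Here we need a version that tolerates the holes left by arriving multicopters.

Take $2r_{\mathrm s}$ as the unit of length, and let $\Lambda$ be the triangular lattice of unit spacing. Call the points of $4\Lambda$ *probe sites*, and the other points of $\Lambda$ *wall sites*.

**Lemma 4.** Fix $T,v,H>0$. For each integer $L\ge1$, let $v$-Lipschitz paths $\xi_z$ be given for $z\in\Lambda$, $\|z\|\le L$, with $\xi_z(0)=(1+1/L)z$. Suppose wall paths are defined on $[0,T]$ and probe paths on initial subintervals. Suppose also that any two paths are at distance at least $1$ while both are defined. Put $x_z(t)=\xi_z(t)-\xi_z(0)$.

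Then, for large $L$, there are probe sites $z_L$ with $\|z_L\|\le L-H$ such that

$$\sup\|x_z(t)-x_{z'}(t)\|\to0\qquad(L\to\infty).$$

The supremum is over sites within distance $H$ of $z_L$ and times at which both paths are defined.

*Proof.* An *edge* is a pair of adjacent wall sites. A *triangle* is a unit lattice triangle with three wall vertices. Write $\xi_z=z+h_z$, so that $\|h_z\|\le C_0:=1+vT$. For an edge $e=zz'$, put $\Delta_e=\|h_z-h_{z'}\|$. Call a time $t$ *rigid* if $\sum_e\Delta_e(t)=o(L^2)$. Time $0$ is rigid.

*Step 1: a local area inequality.* Tile the plane by the lattice hexagons of side $2$ centered at the probe sites, together with the triangles outside them. A hexagonal tile consists of a central unit hexagon and a ring of 18 triangles joined along edges.

For a tile $P$, let $S_P$ be the signed area of its boundary polygon after each boundary site $z$ is moved to $\xi_z$. Let

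$$E_P=\sum_{zz'\subset P}(\|\xi_z-\xi_{z'}\|-1),$$

a sum of nonnegative terms over the edges in $P$. We claim that there is an absolute $\eta>0$ such that

$$\Delta_e\le\eta\ \text{ for all edges in }P\quad\Longrightarrow\quad S_P-\operatorname{area}(P)\ge E_P/4.\tag{17}$$

For small $\eta$, the triangles keep their orientation. The third vertex of each is then a smooth function of the other two vertices and two side lengths. Building the tile one triangle at a time shows that, after a rigid motion, all its wall points are within $O(E_P)$ of their sites.

At a regular polygon, the gradient of area with respect to the vertices equals the apothem times the gradient of perimeter. Indeed, both are radial and of equal size at all vertices by symmetry, and a dilation determines their ratio. Apply this to each triangle of $P$, and to the central hexagon if there is one. All apothems are at least $1/(2\sqrt3)>1/4$, so

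$$S_P-\operatorname{area}(P)\ge E_P/(2\sqrt3)-O(E_P^2).$$

Since $E_P=O(\eta)$, (17) follows.

*Step 2: the total area changes little.* Sum over the tiles contained in the disk of radius $L$. In the shoelace formula, interior edges cancel. There remain $O(L)$ boundary edges, which form closed cycles. On a cycle $(z_k)$, twice the change of area is

$$\sum_k\big[h_{z_k}\times(z_{k+1}-z_{k-1})+h_{z_k}\times h_{z_{k+1}}\big].$$

Each term is bounded. Hence, at every time,

$$\sum_P\big(S_P-\operatorname{area}(P)\big)=O(L).\tag{18}$$

*Step 3: rigidity propagates in time.* Let $t$ be rigid, and consider $t'\in[0,T]$ with $|t'-t|\le\eta/(4v)$. Each $\Delta_e$ is $2v$-Lipschitz, so at time $t'$ all but $o(L^2)$ tiles satisfy the hypothesis of (17). The other tiles have $S_P,E_P=O(1)$. By (17) and (18), $\sum_PE_P=o(L^2)$ at time $t'$.

Fix an integer $J\ge1$. For an edge $zz'$, the point $z''=z+4J(z'-z)$ is a wall site. Any two triangles are joined by a chain of triangles sharing edges, since a central hexagon can be bypassed along its ring. By periodicity, $z,z',z''$ lie in such a chain of size bounded in terms of $J$.

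For all but $o(L^2)$ edges $zz'$, every edge of this chain has $\Delta_e\le\eta$ and length $1+o(1)$, uniformly. The chain is then within $o(1)$ of a rigid image of its lattice position. If $\mathcal R$ is the rotation involved, then

$$4J\|(\mathcal R-I)(z'-z)\|=\|h_{z''}-h_z\|+o(1)\le2C_0+o(1).$$

So $\Delta_{zz'}\le C_0/(2J)+o(1)$ for these edges, while $\Delta_e\le2C_0$ for all edges. As $J$ is arbitrary, $t'$ is rigid. Finitely many repetitions show that every time in $[0,T]$ is rigid.

*Step 4: choice of the patch.* The Lipschitz bound and arbitrarily fine finite time grids give $\sum_e\max_t\Delta_e(t)=o(L^2)$. Choose $H'\ge H+1$ so that the wall sites within distance $H+1$ of a probe site are connected by edges within distance $H'$ of it. Averaging over probe sites gives $z_L$, with $\|z_L\|\le L-H'$, such that $\max_t\Delta_e\to0$ for all edges within distance $H'$ of $z_L$. This proves the assertion for the wall sites within distance $H+1$.

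A probe within distance $H$ of $z_L$ starts at the centroid of its six surrounding wall paths. These remain within $o(1)$ of a regular unit hexagon. Fix $r\in(0,1)$. A point at distance $r$ from the centroid is within $(1-\sqrt3\,r+r^2)^{1/2}+o(1)<1$ of one of the six paths. By continuity, the probe stays within $r$ of the centroid for large $L$. As $r$ is arbitrary, the lemma follows. $\square$

**Theorem 2.** Consider undisturbed planar fleets with $l_i=l$ and speed limits in $\{v_{\mathrm s},v_{\mathrm f}\}$, where $v_{\mathrm s}\le v_{\mathrm f}$. Let $Q\ge3\epsilon_{\mathrm d}$. Suppose $T$ has the following property. For every such finite fleet that starts at rest without conflict, and every choice of lines, some admissible commands avoid conflicts on $[0,T]$ and make each multicopter with speed limit $v_{\mathrm f}$ and $q_i(0)\le Q$ arrive by time $T$. Then

$$T\ge\frac{Q}{6\min\{v_{\mathrm s},\ \epsilon_{\mathrm a}+\sqrt{lv_{\mathrm s}\epsilon_{\mathrm d}}\}}.\tag{19}$$

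*Proof.* Place multicopters at rest as in Lemma 4. Those at wall sites have speed limit $v_{\mathrm s}$ and lines farther away than $v_{\mathrm s}T+\epsilon_{\mathrm d}$, so they remain on $[0,T]$. Those at probe sites have speed limit $v_{\mathrm f}$.

Let $m=\lfloor Q/(3\epsilon_{\mathrm d})\rfloor\ge Q/(6\epsilon_{\mathrm d})$. Assign tasks $k=1,\dots,m$ periodically to the probes. In task $k$, the line is vertical and lies $3k\epsilon_{\mathrm d}$ to the right of the starting point. Take $H\ge1$ so large that every disk of radius $H$ contains all tasks.

Apply Lemma 4, ending each probe path at its arrival. In the resulting patch, select one wall site and one probe for each task. Along a subsequence, the horizontal filtered displacement of the wall multicopter converges uniformly to a $v_{\mathrm s}$-Lipschitz function $x$ with $x(0)=0$. Along a further subsequence, the arrival times of the selected probes converge to $t_1,\dots,t_m\in[0,T]$.

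Let $\dot p=l(x-p)$ with $p(0)=0$. Then $|\dot p|\le v_{\mathrm s}$ and $|\ddot p|\le2lv_{\mathrm s}$ almost everywhere. Every probe satisfies $\dot p_i=l(\xi_i-p_i)$. By Lemma 4, the horizontal displacement and velocity of each selected probe therefore converge uniformly to $p$ and $\dot p$ up to its arrival. With $t_0=0$, condition (3) gives

$$|p(t_k)-3k\epsilon_{\mathrm d}|\le\epsilon_{\mathrm d},\qquad|\dot p(t_k)|\le\epsilon_{\mathrm a}\qquad(0\le k\le m).$$

If two of these $m+1$ instants are a time $s$ apart, then

$$\epsilon_{\mathrm d}\le\min\{v_{\mathrm s}s,\ \epsilon_{\mathrm a}s+lv_{\mathrm s}s^2\}.$$

Hence $s\ge\epsilon_{\mathrm d}/\min\{v_{\mathrm s},\epsilon_{\mathrm a}+\sqrt{lv_{\mathrm s}\epsilon_{\mathrm d}}\}$. Ordering the instants and adding the $m$ consecutive gaps proves (19). $\square$

**Remark 4.** Suppose $\epsilon_{\mathrm d}\le\epsilon_{\mathrm a}^2/(lv_{\mathrm s})$ and $Q\ge\max\{\rho,3\epsilon_{\mathrm d}\}$. Combine Theorem 2 with Corollary 1(b) and (4). The best deadline that can be promised to a multicopter within distance $Q$ of its line, uniformly over the remaining traffic, is then

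$$\Theta\big(Q/\min\{v_{\mathrm s},\epsilon_{\mathrm a}\}\big),$$

with absolute constants. The controller (11) attains this order.

### B. Symmetric Encounters

The next statement applies the classical topological obstruction [5] to destination lines.

**Proposition 1.** Let two identical undisturbed planar multicopters use the same static law $u_i=\kappa(p_i,v_i,p_j,v_j;\mathcal L_i)$, with $\|\kappa\|\le v_{\mathrm m}$. Suppose there is $h>0$ such that:

(a) $\kappa$ is locally Lipschitz on the conflict-free states with $q_1,q_2>h$;

(b) $n_i^{\mathsf T}u_i>0$ whenever $q_i>h$ and $\|\xi_i-\xi_j\|>h$;

(c) negating all positions, velocities and the line negates $\kappa$.

Then, for some lines and some conflict-free initial state at rest, either a conflict occurs or neither multicopter ever arrives.

*Proof.* Enlarge $h$ so that $h>\max\{\epsilon_{\mathrm d},2r_{\mathrm s}\}$. Let $\mathcal L_1$ be the vertical line with abscissa $3h+v_{\mathrm m}/l$, and let $\mathcal L_2=-\mathcal L_1$. Start at rest with $p_2=-p_1$ and $\|p_1\|=h/2$.

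As long as the abscissa of $\xi_1$ is at most $h$, uniqueness and (c) keep the two states opposite, and $q_1=q_2\ge2h$. If the conclusion were false, every such trajectory $\xi_1$ would therefore reach the vertical line with abscissa $h$, without meeting the origin.

By (b), the first crossing is transversal, so its time depends continuously on the starting point. The trajectories then deform the circle $\|\xi_1\|=h/2$, within $\mathbb R^2\setminus\{0\}$, into a loop contained in that line. The two loops have winding numbers $1$ and $0$, a contradiction. $\square$

The controller of [1] satisfies (a)–(c) for all fixed gains. The controller (11) with a common range satisfies (a) and (b), and uses the heading reference to violate (c).

### C. Discussion

The uniform deadline is obtained with high gains. By (9) and (10), the barrier layer narrows as $\bar M$ grows, and the weights of different ranks differ by large powers of $\bar M$. The analysis assumes exact continuous-time measurements, and no simulation or flight test is claimed. If $M$ exceeds $\bar M$, Step 1 of Theorem 1 still proves safety, but arrival is no longer guaranteed.

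Open airspace is needed, since a multicopter that gives way can be carried away from its line. The barrier is singular at $2r_{\mathrm s}$. Unlike the controller of [1], the present one is therefore not defined after a conflict has been imposed from outside. Continual inflow of new multicopters is not covered.

## V. Conclusions

With a common heading reference and gains set from a bound on the fleet size, the free flight control problem in open airspace can be solved from every conflict-free initial state within the speed limits. Each multicopter meets a deadline that is linear in its own distance and independent of the number of others. In the planar regime of Remark 4, this deadline has the optimal order. It remains open whether one static controller can achieve such deadlines for all fleet sizes at once, and what the optimal order is for large position tolerances.
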